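# Price-Directed Replenishment Without Forecasts: The Trade-off Between Storage and Information

Claude

*Autonomous unpublished manuscript*

We study the subset replenishment model of Adelman (2003) when consumption follows an arbitrary continuous path that the dispatcher does not know in advance. Deliveries are instantaneous, joint dispatch costs are arbitrary and monotone, and stockouts are not allowed. We compare the dispatcher with a planner who knows all future demand but whose tanks are $K$ times smaller. Suppose a truck holds at most $\kappa$ of the planner's tankfuls. For integer $K$, we show that a net-value rule whose prices rise as tanks drain costs at most $2\kappa^{1/K}$ times as much as the planner in the long run. No deterministic policy can guarantee less than $\kappa^{1/K}/12$, even for routing on a tree. Bounds with the same constants hold for fractional $K$. Consequently, storage larger by a factor $\Theta(\log\kappa)$ is necessary and sufficient for a deterministic dispatcher to stay within a constant factor of perfect foresight. We also treat rented storage, where the planner chooses any fixed tank sizes and the dispatcher may resize tanks. With $n$ items, the best possible ratio of total costs is then $\Theta(\log n/\log\log n)$, with or without randomization.

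(*Inventory Routing; Price-Directed Operations; Competitive Analysis; Value of Information*)

## 1. Introduction

We begin with the system and a small example. We then state the policy and our results, and relate them to earlier work.

### 1.1. System Description

A dispatcher watches the inventories of a set $\mathbf I$ of $n$ items, such as the tanks of an industrial gas distributor. A *dispatch* $(I,d)$ instantly delivers $d_i\ge0$ to each item of a nonempty set $I\subseteq\mathbf I$, where $\sum_i d_i\le\overline D$. It costs $C_I>0$, and $C_I\le C_J$ when $I\subseteq J$. We write $c_i=C_{\{i\}}$. In inventory routing, $C_I$ is the length of a shortest tour through $I$ and the depot. The inventory of item $i$ must stay in $[0,\overline S_i]$. There are no holding costs and no limit on the number of trucks.

This is the system of Adelman (2003), who takes consumption rates to be constant and known. He argues that one merit of a price-directed rule is that it can still be run when demand is uncertain. He also proposes piecewise linear value functions as a way to strengthen it. We ask what such a rule can guarantee when nothing is known about demand.

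### 1.2. Motivating Example

**Example 1.** There are 900 customers, each with a tank of size 2. A truck holds 100 units, and $C_I=99+|I|$.

One simple rule visits only the tank that has run empty, and pays 50 per unit delivered. If all customers consume at the same rate, a planner pays 1.99 per unit, even with tanks of size 1.

Another rule fills every tank whenever one runs empty. Suppose one customer consumes quickly and the rest at a negligible positive rate. This rule then pays about 500 per unit, while the planner pays about 100.

A dispatcher without a forecast must therefore decide which partly drained tanks deserve a stop. On a network with clusters inside clusters, this decision arises at every geographic scale.

### 1.3. Price-Directed Dispatching

Our benchmark is a planner who knows the whole demand path and has tanks of size $\sigma_i=\overline S_i/K$, where $K\ge1$. Let $\kappa\le n$ be the largest number of the planner's tankfuls that fit on a truck.

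Management divides each tank into blocks of size $\sigma_i$ and posts a transfer price for refilling each block. The price is multiplied by a fixed factor from one block to the next one down. The dispatcher sends a truck as soon as some dispatch earns its cost. The rule needs only current tank readings.

We answer four questions.

1. **How well does the rule perform?** Its long-run cost is at most $2\beta$ times the planner's on every demand path. Here $\beta=\kappa^{1/K}$ for integer $K$, and (1) defines $\beta$ for all $K$. For routing costs, a polynomial-time version achieves $16\beta+1$. (§4)

2. **Can another policy do better?** No deterministic policy guarantees less than $\beta/12$. Randomization and knowledge of the demand distribution cannot bring the guarantee below $\beta/(8\lceil K\rceil)$. (§5)

3. **How much storage replaces a forecast?** A multiple $K=O(\epsilon^{-1}\log(2\kappa/\epsilon))$ gives ratio $1+2\epsilon$. For deterministic policies, any constant ratio requires $K=\Omega(\log\kappa)$. For fixed $K$, the best ratio in terms of $n$ alone is $n^{1/(2\lceil K\rceil-1)}$, up to a logarithmic factor. Thus any fixed percentage of extra storage lowers the exponent from $1$ to $1/3$, and the exponent stays there until storage has more than doubled. (§§6.1–6.2)

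4. **What if storage must be paid for?** Let the planner rent tanks of any fixed sizes, and let the dispatcher resize tanks over time. The best ratio of total costs is $\Theta(\log n/\log\log n)$. (§6.3)

The upper bounds hold path by path. They therefore cover stochastic demand with any dependence across customers and over time.

### 1.4. Literature Review

**1.4.1. Inventory Routing.** Bell et al. (1983) used net values to schedule gas deliveries. Adelman (2003) obtained the prices from a linear approximation to the bias function and tested the policy numerically. Adelman and Klabjan (2005, 2012) developed duality theory and richer approximations for constant demand. Kleywegt et al. (2002) and Adelman (2004) treat known demand distributions. Bertazzi et al. (2023) study online algorithms for a multivehicle model with real-time demands, and Jia et al. (2024) give a data-driven method. You et al. (2011) optimize tank sizes and routes together by integer programming. We know of no earlier tight trade-off between storage and dispatch cost for arbitrary demand and arbitrary joint costs.

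**1.4.2. Online Joint Replenishment.** The closest theory concerns make-to-order systems, in which requests wait for service and no stock is held (Buchbinder et al. 2013). When deadlines or delay costs are not revealed in advance, the competitive ratio is $\Omega(\sqrt n)$ (Azar et al. 2021, Le et al. 2023). It is $O(\sqrt{n\log n})$ for subadditive costs (Touitou 2023, Ezra et al. 2024). Those models have no storage parameter.

One level of our lower-bound network is modeled on their star example, in which a few hidden customers among many become urgent. Our construction nests this difficulty so that it survives any amount of extra storage. The grouping step in §6.2 follows an idea from universal set cover (Jia et al. 2005, Ezra et al. 2024).

**1.4.3. Prices and Potentials.** Giving an online algorithm more capacity than its benchmark goes back to Sleator and Tarjan (1985). Prices that grow exponentially with the use of a resource appear in Awerbuch et al. (1993). Acting when a dual constraint becomes tight is the usual primal-dual device. We combine these ideas with the dual prices of Adelman (2003) and a potential that consumption cannot change.

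## 2. Single-Item Analysis

One item is enough to show the main step. Take $\sigma=1$, $\overline S=2$, and a large truck. Let $x$ be the dispatcher's *headroom*, the empty space in the tank. Let $w\in[0,1]$ be the planner's inventory.

Consumption raises $x$ and lowers $w$ by the same amount. Hence $x+w$ changes only at deliveries. It falls when the dispatcher delivers and rises when the planner does.

Price a unit at headroom $y$ in proportion to $b^{\lfloor y\rfloor}$, and let $\phi(x)$ be the value of filling headroom $x$. The dispatcher acts when $\phi(x)$ reaches the dispatch cost. By convexity, this lowers $\phi(x+w)$ by at least that cost.

The point $x+w$ is at most one block beyond $x$, so prices there are at most $b$ times higher. A delivery by the planner therefore raises $\phi(x+w)$ by at most about $b$ times its value to the dispatcher. That value never exceeds its cost, since otherwise the dispatcher would already have made the delivery.

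This last observation holds for any subset of items, whatever the cost function. We fix notation in §3, carry out the argument in §4, prove lower bounds in §5, and draw economic conclusions in §6.

## 3. The Multi-Item Formulation

A *demand path* gives each item a continuous nondecreasing cumulative consumption $\Lambda_i(t)$ with $\Lambda_i(0)=0$. All tanks start full. Only finitely many dispatches may occur in a bounded time interval.

A *plan* is a sequence of dispatches, chosen with knowledge of the whole path, that keeps each inventory $w_i(t)$ in $[0,\sigma_i]$.

A *policy* keeps each inventory in $[0,\overline S_i]$ on every path, where $\overline S_i=K\sigma_i$. Its dispatches up to time $t$ depend only on demand up to time $t$. Because consumption may continue, a policy must deliver to a tank at the moment it becomes empty. A randomized policy is a distribution over policies.

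Let $G(T)$ and $G^*(T)$ be the costs of a policy and a plan up to time $T$, and put
$$g=\limsup_{T\to\infty}G(T)/T,\qquad g^*=\limsup_{T\to\infty}G^*(T)/T.$$
A policy has *ratio* $c$ if $g\le c\,g^*$ for every demand path and every plan for that path. For a randomized policy we replace $g$ by its expectation.

Let $q_i=\min\{\sigma_i,\overline D\}$ and
$$\kappa=\max\Big\{\sum_i e_i/q_i:\ 0\le e_i\le q_i,\ \sum_i e_i\le\overline D\Big\}\in[1,n].$$
Write $K=L+f$ with $L=\lceil K\rceil-1$ and $0<f\le1$. Define $\beta=\beta(K,\kappa)\ge1$ by
$$\beta^L\big(1+f(\beta-1)\big)=\kappa. \tag{1}$$
For $b\ge1$ we have $\max\{b^f,fb\}\le1+f(b-1)\le b$. Therefore
$$\kappa^{1/\lceil K\rceil}\le\beta\le\min\big\{\kappa^{1/K},\ (\kappa/f)^{1/\lceil K\rceil}\big\}. \tag{2}$$

We will use the following standard form of tour partitioning (see Haimovich and Rinnooy Kan 1985).

**Lemma 1.** *Under routing costs in a metric, a tour of length $\ell$ that delivers arbitrary quantities $d_i$ can be replaced by dispatches of total cost at most $\ell+\sum_i c_id_i/\overline D$.*

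**Proof.** Lay the quantities end to end in tour order. Cut every $\overline D$ units, starting from a uniformly random offset. A cut inside the segment of item $i$ adds a round trip of cost $c_i$, and the expected number of such cuts is $d_i/\overline D$. Some offset does at least as well as the average, and only $O(n)$ offsets need to be compared. □

## 4. The Price-Directed Operating Policy

### 4.1. Definition

Take base prices $V_i>0$ such that
$$\sum_{i\in J}V_ie_i\le C_J\quad\text{for every dispatch }(J,e)\text{ with }e\le\sigma. \tag{3}$$
These are the constraints of the dual program (D) of Adelman (2003), written for the planner's tanks. Choose $b\ge1$ and $\theta>0$ with
$$\theta\,b^{L-1}\big(1+f(b-1)\big)\,q_iV_i\ge c_i\qquad\forall i\in\mathbf I. \tag{4}$$

The *standard choice* is
$$V_i=\frac{c_i}{\kappa q_i},\qquad b=\theta=\beta.$$
It satisfies (3) because $c_i\le C_J$ for $i\in J$. It satisfies (4) by (1).

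Define the unit price and the value of headroom by
$$v_i(y)=\theta V_i\,b^{\lfloor y/\sigma_i\rfloor},\qquad \phi_i(x)=\int_0^x v_i(y)\,dy\qquad(x,y\ge0).$$
Each $\phi_i$ is increasing, convex, and piecewise linear.

Let $x_i$ be the headroom of item $i$. Delivering $d_i\le x_i$ earns the *credit* $\phi_i(x_i)-\phi_i(x_i-d_i)$. The largest available net value is
$$M(x)=\max_{(I,d):\,d\le x}\Big\{\sum_{i\in I}\big[\phi_i(x_i)-\phi_i(x_i-d_i)\big]-C_I\Big\}. \tag{R}$$

**The price-directed policy.** Whenever $M(x)\ge0$, execute a maximizer of (R). Repeat until $M(x)<0$.

Unlike the rule in Adelman (2003), this policy may dispatch before any tank is empty.

**Lemma 2.** *The price-directed policy is feasible. It keeps $M(x)\le0$ at all times, and each of its dispatches earns credits equal to its cost.*

**Proof.** The function $M$ is continuous, and $M(0)<0$. It is nondecreasing because each $\phi_i$ is convex. Demand is continuous, so dispatches occur only when $M(x)=0$, and they cannot raise $M$.

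Each dispatch lowers $\sum_i\phi_i(x_i)$ by at least $\min_ic_i$. Consumption raises this sum by a bounded total amount in any bounded interval. Hence such an interval contains finitely many dispatches.

The average of $v_i$ over $[\overline S_i-\sigma_i,\overline S_i]$ is $\theta V_ib^{L-1}(1+f(b-1))$. Its average over $[\overline S_i-q_i,\overline S_i]$ is no smaller. By (4), delivering $q_i$ to an empty tank earns at least $c_i$. So $M(x)<0$ implies $x_i<\overline S_i$, and no inventory becomes negative. □

### 4.2. Performance Guarantee

Fix a demand path and a plan. Define $\Phi_i=\phi_i(x_i+w_i)\ge0$.

**Lemma 3.**

(a) *Consumption does not change $\Phi_i$.*

(b) *A delivery by the policy lowers $\Phi_i$ by at least the credit earned at item $i$.*

(c) *If $M(x)\le0$, a dispatch $(J,e)$ of the plan raises $\sum_i\Phi_i$ by at most $(b+\theta)C_J$.*

**Proof.** Consumption leaves $x_i+w_i$ fixed, which gives (a). Part (b) follows from convexity and $w_i\ge0$.

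For (c), we have $w_i+e_i\le\sigma_i$. By convexity, the increase in $\Phi_i$ is at most
$$\phi_i(x_i+\sigma_i)-\phi_i(x_i+\sigma_i-e_i)=\int_{x_i-e_i}^{x_i}v_i(y+\sigma_i)\,dy.$$
The integrand equals $b\,v_i(y)$ for $y\ge0$ and equals $\theta V_i$ for $-\sigma_i\le y<0$. With $d_i=\min\{e_i,x_i\}$, the total increase is therefore at most
$$b\sum_{i\in J}\big[\phi_i(x_i)-\phi_i(x_i-d_i)\big]+\theta\sum_{i\in J}V_ie_i.$$
The dispatch $(J,d)$ is feasible in (R), so the first sum is at most $C_J$. The second is at most $C_J$ by (3). □

**Theorem 1.** *Under (3) and (4), for every demand path, every plan, and every $T$, the price-directed policy satisfies*
$$G(T)\le(b+\theta)\,G^*(T)+\theta\sum_i\sigma_iV_i.$$
*With the standard choice it has ratio $2\beta(K,\kappa)\le2\kappa^{1/K}$.*

**Proof.** The sum $\sum_i\Phi_i$ starts at $\theta\sum_i\sigma_iV_i$ and stays nonnegative. By Lemmas 2 and 3, up to time $T$ the policy lowers it by at least $G(T)$, and the plan raises it by at most $(b+\theta)G^*(T)$. □

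### 4.3. Solution for Routing Costs

For a fixed subset $I$, problem (R) is a continuous knapsack problem over the price blocks. It is therefore easy when the relevant subsets are tabulated. When they are not, an approximate solution suffices.

We use the prize-collecting Steiner tree algorithm of Goemans and Williamson (1995), with the guarantee in the form stated by Archer et al. (2011). Given prizes $\pi_i\ge0$, it finds in polynomial time a tree $\mathcal T$ containing the depot such that
$$\operatorname{len}(\mathcal T)+2\sum_{i\notin\mathcal T}\pi_i\le2\Big(\operatorname{len}(\mathcal T')+\sum_{i\notin\mathcal T'}\pi_i\Big) \tag{5}$$
for every tree $\mathcal T'$ containing the depot.

**Proposition 1.** *For routing costs in a symmetric metric, there is a policy with ratio $16\beta+1$ that performs a polynomial amount of computation between consecutive tours.*

**Proof.** Use the standard choice of prices. At a *review*, compute $\mathcal T$ for the prizes $\pi_i=2\phi_i(x_i)$. If $\operatorname{len}(\mathcal T)<2\sum_{i\in\mathcal T}\pi_i$, fill all items of $\mathcal T$ and repeat. Doubling the tree gives a tour whose length is at most 8 times the credits earned. Split this tour by Lemma 1.

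When the review ends, (5) shows that every tree containing the depot is at least as long as the total prize it contains. Hence $\sum_{i\in I}\phi_i(x_i)\le C_I/2$ for all $I$. This also holds at time 0.

Hold the next review when some $\phi_i(x_i)$ has grown by $c_i/(2n)$. Until then $\sum_{i\in I}\phi_i(x_i)<C_I$ for all $I$. Thus $M(x)\le0$ always, and no tank is left empty. A review makes at most $n+1$ calls to the algorithm, and there are $O(n^2)$ reviews between consecutive tours.

By Lemma 3, the credits up to time $T$ total at most $2\beta G^*(T)+O(1)$. The splitting charges total at most $\sum_ic_i\Lambda_i(T)/\overline D$. This is at most $G^*(T)+O(1)$, because every dispatch $(J,e)$ of the plan satisfies $\sum_ic_ie_i/\overline D\le C_J$. □

## 5. Lower Bounds

**Theorem 2.** *For all real $K\ge1$ and $\kappa\ge1$, there is an instance with routing costs on a tree, $\sigma_i=1$ for all $i$, and $\overline D\le\kappa$, in which the following hold with $\beta=\beta(K,\kappa)$.*

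(a) *No deterministic policy has ratio below $\beta/12$.*

(b) *There are a demand distribution and a number $g_0>0$ such that every realization has a plan with $g^*\le g_0$, while every policy, randomized or not, has $\mathbb E\,g\ge\beta g_0/(8\lceil K\rceil)$.*

If $\beta<4$, take one item with $\overline D=1$ and constant demand. No policy beats the best plan, so both claims hold.

If $\beta\ge4$, put $\rho=\lfloor\beta\rfloor\ge4\beta/5$. The theorem then follows from Lemmas 4 and 5 below, which hold for every integer $\rho\ge4$.

### 5.1. The Network

Take a complete tree of height $L$ in which each internal node has $\rho^2$ children. Leaves have height 0, and $h(u)$ denotes the height of node $u$. The arc above $u$ has round-trip cost $\rho^{h(u)}$, and the arc above the root leads to the depot. Place $2\rho$ items at each leaf. Thus $n=2\rho^{2L+1}$. Set
$$\overline D=\rho^L\big(1+f(\rho-1)\big).$$

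Time is divided into slots $[t,t+1)$. Demand occurs only when a node *calls* an item at or below it. The item then consumes, during the first half of the slot, $f$ units if the node is a leaf and one unit otherwise.

A call by a leaf starts a *run* of the called item. The run may be continued by one call from each ancestor of the leaf, in order of height. It is *complete* if the root calls it. A complete run consumes $f+L=K$ units, which gives our first fact.

**(F1)** If an item holds at most $K$ units just before a complete run starts, the policy must deliver to it in some slot between the run's first and last calls, inclusive.

A plan is feasible if every item is full when it is called. We describe plans by tours that ignore truck capacity, and then apply Lemma 1. Here $c_i\le\frac43\rho^L$ and $\overline D\ge\frac34\rho^L(1+f\rho)$, so splitting costs at most $2/(1+f\rho)$ per unit. A plan never delivers more than has been consumed. This gives the second fact.

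**(F2)** Splitting tours costs the plan at most $2\rho^{j-1}$ for each call by a node of height $j$.

### 5.2. Deterministic Policies

**Lemma 4.** *On this network, no deterministic policy has ratio below $\rho/9$.*

**Proof.** *The demand path.* A run is *live* from the start of its first slot until the policy first dispatches to its item. A node is *busy* if the run it called most recently is live, and *idle* otherwise. By (F1), the root is idle at the start of every slot.

Each node keeps a *list*, which can be *renewed*.

- A leaf's list holds its items that it has not called since its last renewal. Initially it holds all $2\rho$ items.
- An internal node's list starts empty. At a renewal it receives the latest run of each busy child. A run leaves the list when it ceases to be live.

At the start of each slot, perform two steps.

1. If every idle node has an empty list, build a subtree $\mathcal R$, starting from the root. Whenever an internal node of $\mathcal R$ has fewer than $\rho^2/2$ busy children, add all its idle children to $\mathcal R$. Then renew every node of $\mathcal R$ that has no child in $\mathcal R$.
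2. Choose an idle node with a nonempty list, and let it call a member of that list.

A renewed node is idle and receives a nonempty list, so step 2 is always possible. Only idle nodes call. Hence each leaf has at most one live run, and no node calls the same run twice.

*The policy's cost.* Let $N_u$ be the number of calls by $u$ in the first $T$ slots, and let
$$W=\sum_u\rho^{h(u)}N_u,\qquad\text{so that}\quad T\le W\le\rho^LT.$$
Between the starts of two consecutive calls by $u$, the policy crosses the arc above $u$. Hence $G(T)\ge W-O(1)$.

*The plan.* Each time step 1 builds a subtree, the plan makes one tour. It fills all items at renewed leaves. For each renewed internal node $u$, it also fills the items of those runs on the new list that $u$ will later call.

A renewed leaf has no live run, so its items stay full until it calls them. A run on the list of an internal node $u$ has already been called at every lower height. Its item therefore consumes nothing between the renewal and the call by $u$. So every item is full when called.

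*The plan's cost.* Let $R_u$ be the number of renewals of $u$. A node is renewed only when its list is empty. For a leaf this gives $R_u\le N_u/(2\rho)$. For an internal node, successive lists are disjoint, and each holds at least $\rho^2/2$ runs called by its children. So $R_u\le2\rho^{-2}\sum_{u'}N_{u'}$, where $u'$ ranges over the children of $u$. Together these give
$$\sum_u\rho^{h(u)}R_u\le\frac{W}{2\rho}+\frac{2W}{\rho}.$$

Consider a node $u\in\mathcal R$ that is not renewed. It has more than $\rho^2/2$ children in $\mathcal R$. Since $\rho\ge4$, their arcs together cost at least twice as much as the arc above $u$. The arcs above renewed nodes thus make up at least half the cost of $\mathcal R$. All the subtrees $\mathcal R$ together cost at most $5W/\rho$.

Extending a tour from a renewed internal node $u$ down to one item costs at most $2\rho^{h(u)-1}$. This is done at most $N_u+\rho^2$ times for $u$, for a total of at most $2W/\rho+O(1)$. By (F2), splitting adds at most $2W/\rho$. Hence $G^*(T)\le9W/\rho+O(1)$. □

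### 5.3. Known Demand Distributions

We now define a random demand path that does not depend on the policy. For $0\le j\le L$, a *round of height $j$* consists of the following steps.

1. In one slot, every node of height $j$ makes a call.
2. If $j<L$, every node of height $j+1$ draws a uniformly random sequence of $\rho$ distinct children. Then $\rho$ rounds of height $j+1$ take place. In the $k$th of them, each such node calls the run that the $k$th child in its sequence called in step 1.

A *cycle* is a round of height 0, and cycles repeat forever. Let $\tau_0$ be the length of a cycle. Once every $\rho$ cycles, each leaf draws a uniformly random sequence of $\rho$ distinct items, and it calls one of them per cycle. All draws are independent. The policy learns of them only through the calls.

For a given cycle and policy, define
$$Y=\sum_{\text{slots}}\ \sum_u\rho^{h(u)}\,\mathbf 1\{\text{the policy crosses the arc above }u\text{ in the slot}\}.$$
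This variable is bounded by a constant. It is also at most the policy's dispatch cost in the cycle.

**Lemma 5.**

(a) *Every realization has a plan whose long-run cost is at most $6(L+1)\rho^{2L-1}$ per cycle.*

(b) *Let $X$ be the number of leaves whose called item holds at most $K$ units just before the cycle. For any policy, whatever its tank sizes, $\mathbb E\,Y\ge\mathbb E\,X$.*

(c) *With tanks of size $K$, every policy has $\mathbb E\,g\ge\rho^{2L}/\tau_0$.*

**Proof.** (a) Whenever the nodes of some height draw their sequences, the plan makes one tour that fills the items they are going to call. None of these items consumes before that call, so the plan is feasible.

The arcs above all nodes of height at least $j$ cost at most $2\rho^{2L-j}$ in total. For $j\ge1$, the tour also makes $\rho$ descents from each of the $\rho^{2(L-j)}$ nodes of height $j$. Each descent costs at most $2\rho^{j-1}$. The tour for height $j$ thus costs at most $4\rho^{2L-j}$, and it is made $\rho^{j-1}$ times per cycle on average.

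Nodes of height $j$ make $\rho^{2L-j}$ calls per cycle, so (F2) adds $2\rho^{2L-1}$. Each of the $L+1$ heights therefore contributes at most $6\rho^{2L-1}$.

(b) The *level* of a run in a slot is the greatest height from which it has been called, up to and including that slot. Consider a complete run in a slot between its first and last calls. If its level is $j$, it is the run most recently called by its ancestor of height $j$.

Fix a slot and a node $u$ of height $j$. Condition on all calls through that slot and on the policy's random bits. This determines the dispatches in the slot. Suppose the latest run called by $u$ has level $j$. We claim that it is complete with conditional probability at most $\rho^{j-L}$.

This is trivial for $j=L$. Otherwise, the parent of $u$ has revealed some number $k\le\rho$ of entries of its sequence, none equal to $u$. The probability that $u$ is among the remaining entries is
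$$\frac{\rho-k}{\rho^2-k}\le\frac1\rho.$$
Each higher call depends on a fresh draw and has probability $1/\rho$. This proves the claim.

A delivery to this run crosses the arc above $u$. Summing over slots and nodes, the expected number of complete runs that receive a delivery as in (F1) is at most $\rho^{-L}\,\mathbb E\,Y$.

On the other hand, each of the $X$ runs is complete with probability $\rho^{-L}$, independently of the starting inventories. By (F1), each of these complete runs must receive such a delivery. Hence $\mathbb E\,X\le\mathbb E\,Y$.

(c) Here $X=\rho^{2L}$ in every cycle. Because $Y$ is bounded, the reverse Fatou lemma applies to its running averages and gives the claim. □

## 6. Economic Properties

### 6.1. The Storage That Replaces a Forecast

**Corollary 1.** *Let $0<\epsilon\le1$. If*
$$K\ge1+\frac{\ln(\kappa/\epsilon)}{\ln(1+\epsilon)},$$
*then a price-directed policy has ratio $1+2\epsilon$. Conversely, suppose every instance with at most $\kappa$ tankfuls per truck admits a deterministic policy with ratio $c\ge1$. Then $\lceil K\rceil\ge\ln\kappa/\ln(12c)$.*

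**Proof.** Take $V_i=c_i/(\kappa q_i)$, $b=1+\epsilon$, and $\theta=\epsilon$. Since $1+f(b-1)\ge b^f$ and $\theta b^{K-1}\ge\kappa$, condition (4) holds, and Theorem 1 applies. The converse follows from Theorem 2(a) and (2). □

For given $\kappa$, this storage requirement does not depend on the number of customers, the cost function, or the horizon.

### 6.2. The Value of a Small Reserve

When trucks are very large, $\kappa$ equals $n$. A better exponent is then possible, by treating separately the items that are cheap to serve in large groups.

**Theorem 3.** *Fix $K\ge1$ and let $\gamma=1/(2\lceil K\rceil-1)$. Every instance with $n\ge2$ items has a deterministic policy with ratio $O(n^\gamma\log n)$. There are tree routing instances with at most $n$ items on which every policy, randomized or not, has ratio $\Omega(n^\gamma)$. The constants depend only on $K$.*

The policy in this theorem is not claimed to run in polynomial time.

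**Proof.** For the lower bound with large $n$, apply Lemma 5 with $\rho=\lfloor(n/2)^\gamma\rfloor$. For $K=1$ the upper bound follows from Theorem 1. So assume $L\ge1$, and put $\rho=n^\gamma$ and $m=\rho^{L+1}$. Then $n/m=\rho^L$.

*Cost classes.* Put item $i$ in class $\ell$ if $2^\ell\le c_i<2^{\ell+1}$. We split each dispatch $(J,e)$ of a plan by class. Items in classes with $2^{\ell+1}\le C_J/n$ are served one at a time, at total cost at most $C_J$. At most $\log_2n+2$ other classes meet $J$, and each is served at cost at most $C_J$.

This multiplies the plan's cost by at most $\log_2n+3$. It therefore suffices to achieve ratio $O(\rho)$ within one class. Rescale so that $1\le c_i<2$.

Repeatedly remove from the class any nonempty set $U$ with
$$\sum_{i\in U}\sigma_i\le\overline D\qquad\text{and}\qquad|U|>mC_U.$$
Call the removed items *grouped*. The removed sets have total cost at most $n/m=\rho^L$. We serve grouped and ungrouped items separately, and compare each policy with the plan restricted to its items.

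*Ungrouped items.* Fix a set $J$ of ungrouped items, and maximize $\sum_ie_i/q_i$ over dispatches $(J,e)$ with $e\le\sigma$. Some maximizer has at most one coordinate strictly between $0$ and $q_i$. Let $U=\{i:e_i=q_i\}$.

If $U$ contains an item with $\sigma_i>\overline D$, that item fills the truck and the maximum is 1. Otherwise $|U|\le mC_J$, because $U$ could not be removed. In both cases $\sum_ie_i/q_i\le2mC_J$.

Hence $V_i=c_i/(4mq_i)$ satisfies (3). Theorem 1 with $b=\theta=\beta(K,4m)$ gives ratio $2\beta(K,4m)$, which is $O(\rho)$ by (2).

*Grouped items.* For a vector $y\ge0$ on these items, let $F(y)$ be the least total cost of dispatches that together deliver $y$. The function $F$ is monotone and subadditive, and $F(y)\ge1$ for $y\ne0$. Serving each removed set $L+1$ times shows that
$$F(K\sigma)\le(L+1)\rho^L\le(2\rho)^L.$$

When a grouped item becomes empty, define $y^j=(x-j\sigma)^+$ for $0\le j\le L$. Since $K>L$, we have $y^L\ne0$. So some $j<L$ satisfies $F(y^j)\le2\rho F(y^{j+1})$. The policy delivers this $y^j$. Afterward $x\le j\sigma$, so every grouped item holds more than one block.

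Consider the potentials
$$\Psi_k=F\big((x+w-(k+1)\sigma)^+\big),\qquad0\le k<L.$$
They start at zero, and consumption does not change them. A dispatch of the plan raises each by at most its cost.

The policy's delivery raises none of them, and it lowers $\Psi_j$ from at least $F(y^{j+1})$ to zero. Its cost is thus at most $2\rho$ times the decrease in $\sum_k\Psi_k$. The ratio on grouped items is at most $2L\rho$. □

### 6.3. Rented Storage

We now remove the dispatcher's free advantage in storage. A unit of storage at item $i$ costs $r_i>0$ per unit time, and $g$ and $g^*$ include this rent.

The planner chooses any fixed sizes $\sigma_i>0$ with knowledge of the demand path. The dispatcher may change a tank's size at any time and discards any stock above the new limit. Each change incurs a fixed fee, which may be any nonnegative number.

**Theorem 4.** *With rented storage, the best ratio that can be guaranteed on instances with at most $n$ items is $\Theta(\log n/\log\log n)$. More precisely:*

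(a) *If $K$ is a positive integer with $K^K\ge n$, a deterministic policy has ratio $6K$.*

(b) *For each integer $K\ge2$, there is a tree routing instance with at most $K^{4K}$ items on which no policy, randomized or not, has ratio below $K/16$.*

**Proof.** (a) Divide time into epochs of lengths $\tau=1,2,3,\ldots$. In an epoch of length $\tau$, each item passes through *stages*. A stage has a block size $a_i$, which starts at $1/\tau$ and doubles from each stage to the next.

At the start of a stage, set $\overline S_i=Ka_i$ and fill the tank by direct shipments. Run the price-directed policy with block sizes $a_i$ in place of $\sigma_i$, and with
$$V_i=\frac{c_i}{n\min\{a_i,\overline D\}},\qquad b=\theta=n^{1/K}\le K.$$
End the stage once the credits earned at $i$ during it reach $K\tau r_ia_i$.

A new stage starts with $x_i=0$, so $M(x)\le0$ is preserved. Unit prices are bounded within an epoch. Its total credits are therefore finite, and so are its numbers of stages and dispatches.

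Fix an epoch, or an initial part of one. We use the following notation.

- $P$ is the total of the credits earned, which equals the cost of the price-directed dispatches.
- $Q$ is the plan's dispatch cost.
- $R=K\tau\sum_ir_ia_i$, evaluated at the final block sizes.

Constants in $O(\cdot)$ may depend on the instance, but not on the epoch.

The policy's rent is at most $R$. If $a_i$ was ever doubled, the preceding stage earned at least half of the final value of $K\tau r_ia_i$. Otherwise $K\tau r_ia_i=Kr_i$. Hence $R\le2P+O(1)$.

Let $E$ be the sum of $1+a_i$ over all stages of all items. Because block sizes double from $1/\tau$,
$$E=O(1+\log\tau+R/\tau)=O(1+\log\tau+P/\tau).$$
The fees and initial fillings cost $O(E)$.

We bound $P$ by separating two kinds of stage.

*Stages with $a_i<\sigma_i$.* A single credit at item $i$ is at most $c_i$, because $M(x)\le0$. So a stage exceeds its target by at most $c_i$. The block sizes of these stages sum to less than $2\sigma_i$. They therefore earn at most $2K\tau\sum_ir_i\sigma_i+O(E)$ in total.

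*Stages with $a_i\ge\sigma_i$.* Here $w_i\le a_i$. Lemma 3 thus applies, with block sizes $a_i$, to the items currently in such stages. Each stage starts with $\Phi_i\le\phi_i(a_i)=O(1+a_i)$ and ends with $\Phi_i\ge0$. These stages therefore earn at most $2KQ+O(E)$.

Combining the two cases,
$$P\le2K\Big(\tau\sum_ir_i\sigma_i+Q\Big)+O(E).$$
The policy's total cost is at most $P+R+O(E)\le3P+O(E)$. For large $\tau$, this is at most
$$\big(6K+O(1/\tau)\big)\Big(\tau\sum_ir_i\sigma_i+Q\Big)+O(\log\tau).$$
There are $O(\sqrt T)$ epochs up to time $T$, and the last has length $O(\sqrt T)$. Summing over epochs and dividing by $T$ gives $g\le6Kg^*$.

(b) Use the network and demand distribution of §5 with $L=K-1$, $f=1$, and $\rho=K^2$. Then $n=2K^{4K-2}\le K^{4K}$. Set $r_i=1/(\rho K\tau_0)$.

With unit tanks, the planner pays rent $2\rho^{2L}/K$ per cycle. By Lemma 5(a), its total cost is at most $8\rho^{2L}/K$ per cycle.

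Now fix a policy. For a leaf $u$ and a cycle, add the rent paid at $u$ to the cost of crossing the arc above $u$. Let $Z_u$ be the smaller of this sum and 1. We claim that, given the history through the end of the cycle, the next item called by $u$ starts with more than $K$ units with probability at most $Z_u$.

If $u$ was visited in the cycle, then $Z_u=1$. If not, every item at $u$ that ends the cycle above $K$ units was above $K$ throughout it. Each such item paid rent at least $1/\rho$. The next call is uniform over more than $\rho$ items, so the claim follows.

Let $Z=\sum_uZ_u$, and let $Y'$ be the variable $Y$ for the following cycle. Lemma 5(b) gives
$$\mathbb E\,Y'+\mathbb E\,Z\ge\rho^{2L}.$$
Both variables are bounded, and each is at most the policy's total cost in its cycle. By the reverse Fatou lemma, the policy's expected long-run cost is at least $\rho^{2L}/2$ per cycle. The ratio is therefore at least $K/16$. □

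## 7. Solution to Example 1

Here $\sigma_i=1$, $K=2$, and $\kappa=100$. The standard choice gives $V_i=1$ and $\beta=10$. Management pays 10 per unit for refilling the top half of a tank and 100 per unit for the bottom half.

When all customers consume at the same rate, a dispatch first breaks even at headroom 0.111. It visits all 900 customers and delivers 99.9 units at cost 999. This is 10 per unit, against 50 for visiting only empty tanks.

When one customer consumes much faster than the rest, it justifies a trip by itself at headroom 1.9. A slow customer joins a trip only if it can accept at least 0.1 units. The rule thus avoids the wasteful stops made by filling every tank.

The same two prices serve both cases. By Theorem 1, they keep long-run cost within a factor 20 of the planner's on every continuous demand path.
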